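# The Price of a Second Horizon: Sample Complexity of Jointly Calibrated Survival Curves from a Risk Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic survival regression turns a risk score into survival curves whose large-sample limit is calibrated at each time separately. We ask how much data it takes to be calibrated jointly at every set of $k$ times, with no assumption on how survival depends on the score. We require calibration error at most $\varepsilon$ and, at each time on a grid, a Brier score within $\varepsilon^2$ of the best monotone function of the score. For a continuous score, known censoring probabilities satisfying positivity, and a grid of between $\varepsilon^{-2}$ and $\mathrm{poly}(1/\varepsilon)$ times, we determine the sample complexity up to a factor $\varepsilon^{-o(1)}$. Under expected calibration error, it is $\varepsilon^{-3}$ for one horizon, $\varepsilon^{-7/2}$ for any fixed $k\ge2$, and $\varepsilon^{-4}$ for the whole curve. Under root-mean-square calibration error, two horizons already cost $\varepsilon^{-4}$. The lower bounds hold for randomized forecasts and without censoring. The upper bounds are attained by deterministic curves that are non-increasing in time. For $k\ge2$, such curves cannot in general be monotone in the score.

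## 1 Introduction

A survival forecast is rarely read at a single time. A patient may be told that her chance of surviving one year is 90% and that her chance of surviving five years is 40%. For both numbers to be taken at face value, they should be correct among the patients who receive that *pair* of numbers. Checking each number separately does not ensure this.

Jain, Zhang and Bates [1] recently proposed doubly robust isotonic survival regression (DR-ISR), which recalibrates a Deep Cox model [2] by regressing censoring-adjusted outcomes on its risk score. Their Theorem 3 covers scores that order patients incorrectly. It shows that the limit of DR-ISR is still calibrated at every single horizon of a time grid. At each horizon, this limit also has the smallest Brier score among non-increasing functions of the score.

We study how far this guarantee can be strengthened without losing that accuracy. Passing from single horizons to pairs may look cheap. A grid of $K$ times has fewer than $K^2$ pairs, and a grid of two times is, up to logarithms, no harder than a grid of one. Nevertheless, calibrating all pairs with one forecast requires polynomially more data (Table 1).

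**Table 1.** Sample complexity up to a factor $\varepsilon^{-o(1)}$, under assumptions A1–A2 of Section 4, for $\varepsilon^{-2}\le K\le\mathrm{poly}(1/\varepsilon)$.

| Horizons read jointly | Expected calibration error | Root-mean-square error | Monotonicity in the score attainable |
|---|---|---|---|
| one | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | yes |
| any fixed $k\ge2$ | $\varepsilon^{-7/2}$ | $\varepsilon^{-4}$ | not in general |
| whole curve | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | not in general |

In terms of the sample size $n$, the best attainable $\varepsilon$ under expected calibration error moves from $n^{-1/3}$ to $n^{-2/7}$ to $n^{-1/4}$.

**Our contributions.** For $2\le k\le K$ and calibration error measured in $L^q$ with $1\le q\le2$, we show that the sample complexity is governed by
$$\varepsilon^{-3}\sqrt{\min\{K,\;k\varepsilon^{-q},\;\varepsilon^{-2}\}}.$$
Specifically, (i) we prove that this is a lower bound for every procedure, up to a factor $\exp(O(\sqrt{\log(1/\varepsilon)}))$; (ii) we attain it up to a power of $\log(K/\varepsilon)$, for a continuous score and bounded, conditionally unbiased pseudo-outcomes; and (iii) we show that for $k\ge2$, monotonicity in the score can be unattainable even when the distribution is known.

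## 2 Preliminaries

**Survival data.** Let $X$ be the covariates, $T$ the event time and $C$ the censoring time. We observe $n$ independent copies of $X$, $Y=\min(T,C)$ and $\mathbf 1[T\le C]$. A score $R=r(X)$ and a grid $\mathcal T=\{t_1<\dots<t_K\}$ are fixed in advance. Write
$$Z_t=\mathbf 1[T>t],\qquad \mu_t(r)=\mathbb P(T>t\mid R=r),\qquad G_0(t\mid x)=\mathbb P(C>t\mid X=x).$$

**Forecasts and regret.** A forecast is a vector $f=(f_t)_{t\in\mathcal T}\in[0,1]^K$ computed from $X$ and, possibly, independent randomness. It is evaluated on a fresh individual, with the sample held fixed. Its regret at horizon $t$ is
$$\mathrm{Reg}_t(f)=\mathbb E(Z_t-f_t)^2-\min_h\mathbb E(Z_t-h(R))^2,$$
where $h$ ranges over non-increasing functions with values in $[0,1]$. The minimizer is the limit of DR-ISR identified in [1].

**Calibration.** For $A\subseteq\mathcal T$, let $f_A=(f_t)_{t\in A}$. The $k$-horizon calibration error is
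$$\mathrm{Cal}_{k,q}(f)=\max_{|A|\le k}\ \max_{t\in A}\ \big\|\mathbb E[Z_t\mid f_A]-f_t\big\|_q .$$
The case $k=1$ is threshold calibration, and $k=K$ is auto-calibration on the grid. Taking $q=1$ gives expected calibration error, and $q=2$ gives root-mean-square error. We call $f$ **$\varepsilon$-good** if
$$\mathrm{Cal}_{k,q}(f)\le\varepsilon\qquad\text{and}\qquad\max_t\mathrm{Reg}_t(f)\le\varepsilon^2 .$$
Without the second condition, a forecast could ignore the score altogether.

If $\mathbb P(T>t\mid X)$ is a non-increasing function of $R$ for every $t$, then $\mathrm{Reg}_t(f)=\|f_t-\mu_t\|_2^2$. The second condition then implies the first for all $k$ and all $q\le2$. The effect of $k$ therefore arises only for misspecified scores.

Throughout, $1\le k\le K$, $1\le q\le2$, and
$$D=\begin{cases}1,&k=1,\\ \min\{K,\;k\varepsilon^{-q},\;\varepsilon^{-2}\},&k\ge2.\end{cases}$$

## 3 Distributional regression for several horizons

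Our procedures use pseudo-outcomes $V_t$, computed from one observation, such that
$$|V_t|\le M,\qquad \mathbb E[V_t\mid X]=\mathbb P(T>t\mid X).\tag{1}$$
For an interval $I$ of scores, average $V_t$ over the observations in $I$, using zero if there are none. Take the running minimum in $t$ and clip to $[0,1]$. Call the result $\hat\mu_t(I)$; it is non-increasing in $t$. Let $P_n$ be the empirical measure, and set
$$B=\lceil\sqrt D/\varepsilon\rceil,\qquad m=\lceil 1/(\varepsilon\sqrt D)\rceil,\qquad \delta=1/m,\qquad \nu=\varepsilon^2/B.$$
We take $n$ to be a multiple of $Bm$. The *bins* are $B$ consecutive intervals that cover the line, with endpoints at observed scores and $n/B$ observations each.

### 3.1 One horizon: monotone cut points

Suppose $k=1$. Let $\hat e(I)=\sqrt{2\nu/(P_n(I)\vee\nu)}$. For $p\in\{\delta,2\delta,\dots,1\}$, choose cut points $\rho=\rho(t,p)$, non-increasing in both arguments, such that
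$$\hat\mu_t(I)\ge p-\hat e(I)\ \text{ for all }I=(x,\rho],\qquad \hat\mu_t(I)\le p+\hat e(I)\ \text{ for all }I=(\rho,y].\tag{2}$$
We show below that such a choice exists with the required probability. The cut points may be taken among the observed scores and $-\infty$. Let $f_t(r)$ be the largest $p$ with $r\le\rho(t,p)$, or zero if there is none. This forecast is non-increasing in both time and score.

### 3.2 The whole curve: a shared partition

Suppose $k\ge2$ and $D\in\{K,\varepsilon^{-2}\}$. Start from the partition into bins. If $D=\varepsilon^{-2}$, leave it unchanged. Otherwise, for each $t$ in turn, make $m$ cuts. Each cut splits a current piece $I$ at the observed score that maximizes
$$P_n(I')\,|\hat\mu_t(I')-\hat\mu_t(I)|,$$
where $I'$ is the part of $I$ up to the cut and the maximum is over all pieces. Output $f_t=\hat\mu_t(I)$ on each final piece $I$.

### 3.3 A few horizons: temporary refinement

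Suppose $k\ge2$ and $D=k\varepsilon^{-q}$. Here we refine only about $m$ bins at each horizon. Any $k$ horizons then refine a fraction of about $km/B\approx\varepsilon^q$ of the population, which the calibration error can absorb. The difficulty is to switch refinements on and off without making any survival curve increase.

Split each bin into $m$ *cells* with equally many observations. Let $\phi_t(r)$ and $z_t(r)$ be the values of $\hat\mu_t$ on the cell and the bin containing $r$. For each *layer* $(p,p+\delta]$, where $p\in\{0,\delta,\dots,1-\delta\}$, do the following.

**Windows.** For a bin $b$, let $\theta_t^-(b)$ and $\theta_t^+(b)$ be the averages of $(p-\phi_t)_+$ and $(\phi_t-p)_+$ over its $m$ cells. Put $\theta_t=\min(\theta_t^-,\theta_t^+)$. For each $\tau\in\{1/2,1/4,\dots\}$ with $8\delta\le\tau\le\max_t\theta_t(b)$, define
$$\mathcal W(b,\tau)=\{t:\theta_t^-(b)\ge\tau\text{ or }z_t(b)<p+\delta\}\cap\{t:\theta_t^+(b)\ge\tau\text{ or }z_t(b)>p\}.$$

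**Selection.** For each $\tau$, repeat the following four times: among the windows not yet selected, select an inclusion-minimal subfamily with the same union. A bin is *active* at time $t$ in this layer if one of its selected windows contains $t$.

**Output.** For $s\in(p,p+\delta]$, let $U_t(s)$ agree with $\{\phi_t\ge s\}$ on active bins and with $\{z_t\ge s\}$ on the others. After treating all layers, output
$$f_t(r)=\int_0^1\mathbf 1[r\in U_t(s)]\,ds.\tag{3}$$

## 4 Theoretical Guarantees

We work under two assumptions, with $g\in(0,1]$ fixed.

- **A1.** $T$ and $C$ are conditionally independent given $X$, the function $G_0$ is known, and $G_0(t_K\mid x)\ge g$ for all $x$.
- **A2.** The score $R$ has a continuous distribution, which need not be known.

Let $n_{k,q}(\varepsilon,K)$ be the least $n$ for which some procedure returns an $\varepsilon$-good forecast with probability at least $3/4$ under every distribution satisfying A1–A2. Below, $\varepsilon_0>0$ is a sufficiently small absolute constant.

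**Theorem 1 (Lower Bound).** *There are absolute constants $c_1,c_2>0$ such that, for $\varepsilon\le\varepsilon_0$,*
$$n_{k,q}(\varepsilon,K)\ \ge\ c_1\,\varepsilon^{-3}\sqrt D\,\exp\big(-c_2\sqrt{\log D}\big).$$
*The bound already holds for uncensored data in which $X=R$ is uniform on $[0,1]$, every $\mu_t$ is continuous, and $\mu_t$ is non-increasing at all but $O(\sqrt{\log D})$ horizons. If $K\ge\varepsilon^{-2}$, it also holds when $\max_t\mathrm{Reg}_t$ is replaced by $K^{-1}\sum_t\mathrm{Reg}_t$.*

The last statement covers the integrated Brier score on a fine grid. The theorem imposes no monotonicity on the forecast.

The proof forces the forecast to reveal too much about the score. Small regret makes it accurate at horizons where $\mu_t$ is monotone. Calibration against those horizons makes it track a few periodic functions of the score. Calibration against these, in turn, makes it track a fine sawtooth. The sawtooth and one monotone horizon together identify a group of individuals too small for its survival probability to be learned.

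**Theorem 2 (Upper Bound).** *Suppose A2 holds and pseudo-outcomes satisfying (1) are available. There is a constant $c_M$, depending only on $M$, such that for $\varepsilon\le\varepsilon_0$, a sample of size at most*
$$c_M\,\varepsilon^{-3}\sqrt D\,\log^5(K/\varepsilon)$$
*suffices to return an $\varepsilon$-good forecast with probability at least $3/4$. The forecast is a deterministic function of $R$ and is non-increasing in time. For $k=1$, it is also non-increasing in $R$.*

Under A1, the pseudo-outcome $V_t=\mathbf 1[Y>t]/G_0(t\mid X)$ satisfies (1) with $M=1/g$. Theorems 1 and 2 therefore give the exponents in Table 1. Theorem 2 also applies to the doubly robust pseudo-outcomes of [1]. Under conditionally independent censoring and positivity, these are bounded, and they are conditionally unbiased when either the survival or the censoring model is exactly correct [1, Theorem 1].

The loss of monotonicity in $R$ for $k\ge2$ cannot be avoided.

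**Proposition 3 (Rank Preservation).** *For $k\ge2$, there is a distribution under which no forecast that is non-increasing in $R$ at every horizon is $\varepsilon$-good for any $\varepsilon\le1/16$.*

## 5 Related Work

**Isotonic distributional regression.** Rates for isotonic distributional regression [3] are known under stochastic ordering and smoothness, both without censoring [4] and with it [5]. In that regime, accuracy already implies joint calibration. For a single outcome, [6] and [7] bound the calibration error of isotonic regression without assuming a monotone truth. The exponent $3$ in the first row of Table 1 is the familiar isotonic one, and we claim no novelty for it.

**Hierarchies of calibration.** Logical relations among threshold calibration, isotonic calibration and auto-calibration are established in [8, 9, 10], and Proposition 3 is in the spirit of their examples. Those results concern population properties. Theorems 1 and 2 compare the amounts of data that different notions require.

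**Sample complexity of calibration.** Hu, Tian and Yang [11] give optimal bounds for recalibrating a scalar online predictor with small excess loss. Lower bounds for calibration with many classes appear in [12], and joint multicalibration of several properties is studied in [13]. These works do not treat subsets of horizons or a benchmark of monotone curves in one score.

Closest in technique is the $\widetilde\Omega(\varepsilon^{-3})$ multicalibration bound of Collina, Lu, Noarov and Roth [14]. They also represent a sign function at several scales, deduce accuracy from calibration, and decode hidden signs. Their test functions come from groups that are specified exactly. Ours must be built from the forecast's own outputs, which can be wrong on events that the procedure chooses. Steps 1–3 of our proof control these errors.

Our upper bounds use equal-mass binning [15], the standard analysis of greedy approximation [16], and the decomposition of squared loss into threshold losses [17].

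## 6 Discussion

Against the accuracy benchmark set by DR-ISR, and on a fine grid, $k=1$ is the only level of this hierarchy that is attainable at the isotonic rate. It is also the only level that is always compatible with monotonicity in the score. In both senses, the single-horizon form of the guarantee in [1] cannot be improved without further assumptions.

**Limitations.** Our bounds are worst-case, and the hard distributions oscillate rapidly in the score at a few horizons. The lower bound concerns the worst set of $k$ horizons and does not cover an average over such sets. The upper bound assumes exactly unbiased pseudo-outcomes. We do not know whether the factor $\exp(c_2\sqrt{\log D})$ can be removed, and we have not evaluated the procedures empirically.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

Let $X=R$ be uniform on $[0,1)$, with no censoring. Any array $\mu_t(r)\in[0,1]$ that is non-increasing in $t$ defines a conditional law of $T$ on $\mathcal T\cup\{t_K+1\}$. We use step functions in $r$ and restore continuity at the end.

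Two facts are used repeatedly. First, if $\mu_t$ is non-increasing in $r$, then $\mathrm{Reg}_t(f)=\mathbb E(f_t-\mu_t)^2$. Second, suppose $\mathrm{Cal}_{k,q}(f)\le\varepsilon$, $t\in A$ and $|A|\le k$. For any function $\psi$ of $f_A$ with $|\psi|\le1$, Hölder's inequality gives
$$\mathbb E[(\mu_t-f_t)\psi]\le\varepsilon\,\mathbb P(\psi\ne0)^{1-1/q}\le\varepsilon.\tag{4}$$

We also need a form of Assouad's lemma [18].

**Lemma 1.** *Split $[0,1)$ into $W$ equal cells. For $\sigma\in\{\pm1\}^W$, suppose that the law of $T$ on cell $i$ depends only on $(i,\sigma_i)$. Suppose that flipping $\sigma_i$ moves mass $2\eta$ between two atoms, each of mass at least $1/16$ under both signs. If, under every $\sigma$, some estimator gets at most $W/10$ signs wrong with probability at least $0.7$, then $n>W/(3200\eta^2)$.*

*Proof.* On cell $i$, the squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between the two laws is at most $32\eta^2$. Between the laws of the sample it is at most $32n\eta^2/W$. If $n\le W/(3200\eta^2)$, their total variation distance is at most $0.1$. Under a uniform prior, each sign is then wrong with probability at least $0.45$. The hypothesis bounds the expected fraction of wrong signs by $0.4$, a contradiction. ∎

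#### A.1.1 The base case

Take $W=\lfloor1/(16\varepsilon)\rfloor$ and $\eta=1/(4W)\ge4\varepsilon$. On cell $i\in\{0,\dots,W-1\}$, set
$$\mu_t=\tfrac34-(2i+1)\eta+\eta\sigma_i\qquad\text{for all }t.$$
This function is non-increasing in $r$ and lies in $[1/4,3/4]$. Let $\bar f=K^{-1}\sum_tf_t$. If the average regret is at most $\varepsilon^2$, then $\mathbb E(\bar f-\mu_t)^2\le\varepsilon^2$. Estimate $\sigma_i$ by comparing the mean of $\bar f$ on cell $i$ with $3/4-(2i+1)\eta$. The fraction of wrong signs is at most $\varepsilon^2/\eta^2\le1/16$, so Lemma 1 gives $n=\Omega(\varepsilon^{-3})$.

This proves the bound whenever $D$ is at most an absolute constant, and in particular for $k=1$.

#### A.1.2 The hard distributions

Let $k\ge2$, and let $J$ be the largest nonnegative integer with $2^{J^2+9J}\le\sqrt D$. By the base case, we may assume $J\ge10$. Put
$$L=2^J,\quad N=L^J,\quad \lambda=N/\sqrt D,\quad H=\lfloor1/(200\varepsilon)\rfloor,\quad W=HN,\quad\eta=20\varepsilon,$$
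and keep $m=\lceil1/(\varepsilon\sqrt D)\rceil$. The choice of $J$ gives
$$2^{-11J-10}<\lambda\le L^{-9}.\tag{5}$$
Since $D\le\varepsilon^{-2}$ and $D\le k\varepsilon^{-q}$, we also have
$$m\varepsilon\le\frac2{\sqrt D},\qquad N\varepsilon\le\lambda,\qquad W\varepsilon\le\frac N{200},\qquad\frac Wm\le\frac{\lambda D}{200},\qquad\frac{\varepsilon^q}k\le\frac1D.\tag{6}$$

Write the cell index $i=\lfloor WR\rfloor$ as $i=Nb+u$ with $0\le u<N$. For $0\le j<J$, define
$$i_j=\lfloor i/L^j\rfloor,\qquad u_j=\lfloor u/L^j\rfloor=i_j\bmod L^{J-j},\qquad d_j=u_j\bmod(2L+1).$$
Split the $W/L^j$ values of $i_j$ into $n_j=\lceil W/(mL^j)\rceil$ consecutive groups of size $m$, the last possibly shorter. Since $m\le H$, we have $n_j\le2W/(mL^j)$.

Divide $[1/8,1/4]$ into $2J$ bands of height $a=1/(16J)$, with lower endpoints $\alpha_j$ and $\beta_j$ for $0\le j<J$. Let $\gamma=a/(2L)$. As $J\ge10$, we have $1/a\le L/2$ and $1/\gamma\le L^2$. We use four kinds of horizon.

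- One **ramp**: $\mu=1-b/(4H)$.
- One **sawtooth**, denoted $*$: $\mu_*=3/8+u/(4N)+\eta\sigma_i$.
- For each $j$, one **digit**: $\mu=\alpha_j+\gamma d_j$.
- For each $j$ and each group $s\in\{0,\dots,n_j-1\}$, one **staircase**:
$$\mu=\beta_j+\frac a{m+1}\min\big\{m+1,\ ((s+1)m-i_j)_+\big\}.$$

The ramp and the staircases are non-increasing in $R$. A staircase takes one of its $m$ intermediate levels exactly when $i_j$ is in its group, and that level then determines $i_j$.

Order the horizons in time by decreasing band, and order the staircases within a band by decreasing $s$. The resulting array is non-increasing in time. By (6), the number of staircases is at most $4W/m\le\lambda D\le K/L^9$. There are $J+2\le K/2$ other horizons. Fill the rest of the grid with copies of the ramp.

The signs $\sigma_i$ affect only the sawtooth, whose values differ from those at the adjacent horizons by at least $1/8-\eta\ge1/16$. This family therefore has the form required by Lemma 1.

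#### A.1.3 A good forecast determines the signs

Fix an $\varepsilon$-good forecast $f$. Probabilities below refer to $R$ and the randomness of $f$.

**Step 1: the staircases are accurate.** Round the forecast at staircase $(j,s)$ to the nearest of its $m+2$ levels. Let $\mathcal E_{j,s}$ be the event that this is not the true level. On that event, the forecast errs by at least $a/(4m)$. Markov's inequality and (6) give
$$\sum_s\mathbb P(\mathcal E_{j,s})\le\frac{16m^2}{a^2}\,n_j\varepsilon^2\le\frac{32\,(m\varepsilon)(W\varepsilon)}{a^2L^j}\le L^{2-j}\lambda.\tag{7}$$
Similarly, the levels of the ramp are at least $50\varepsilon$ apart. Rounding its forecast gives $\hat b$ with $\mathbb P(\hat b\ne b)\le1/625$.

**Step 2: the digits are accurate.** Let $t$ be the $j$th digit horizon, and obtain $\hat d_j$ by rounding $f_t$ to the nearest digit level. We claim that
$$\mathbb P(\hat d_j\ne d_j)\le L^{5-j}\lambda.\tag{8}$$

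Split the $n_j$ staircases into at most $1+2n_j/k$ batches, each of size at most $k-1$. Fix a batch, and let $\mathcal E$ be the union of its events $\mathcal E_{j,s}$. Let $E$ be the event that some rounded staircase in the batch takes an intermediate level. On $E$, the first such staircase gives a guess of $i_j$, and hence a guess $\tilde\mu$ of $\mu_t$. Outside $\mathcal E$, the event $E$ occurs exactly when $i_j$ lies in a group of this batch, and then $\tilde\mu=\mu_t$.

Define
$$F=E\cap\{|f_t-\tilde\mu|\ge\gamma/2\},\qquad\psi=\mathrm{sign}(\tilde\mu-f_t)\mathbf 1_F.$$
The function $\psi$ depends on the forecast at no more than $k$ horizons, one of which is $t$. Moreover, $(\mu_t-f_t)\psi\ge(\gamma/2)\mathbf 1_F-\mathbf 1_{\mathcal E}$. By (4),
$$\tfrac\gamma2\,\mathbb P(F)\le\mathbb P(\mathcal E)+\varepsilon\,\mathbb P(F)^{1-1/q}.$$
One of the two terms on the right is at least $\gamma\mathbb P(F)/4$, so
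$$\mathbb P(F)\le4\,\mathbb P(\mathcal E)/\gamma+(4\varepsilon/\gamma)^q.$$

If $i_j$ lies in a group of this batch and $\hat d_j\ne d_j$, then $F\cup\mathcal E$ occurs. Summing over batches and using (7),
$$\mathbb P(\hat d_j\ne d_j)\le5L^{4-j}\lambda+16L^4\Big(\varepsilon^q+\frac{4W\varepsilon^q}{kmL^j}\Big).$$
By (6), $\varepsilon^q\le\varepsilon\le\lambda L^{-j}$ and $4W\varepsilon^q/(km)\le\lambda/50$. The right side is thus at most $22L^{4-j}\lambda$, which proves (8).

**Step 3: the sawtooth is accurate.** Let $v=4N(f_*-3/8)$, and let $\hat u$ be a nearest integer to $v$. Put $y=u-v$ and $\bar y=u-\hat u$. Since $\mu_*-f_*=y/(4N)+\eta\sigma_i$, inequalities (4) and (6) give
$$\mathbb E[y\psi]\le4N(\varepsilon+\eta)\le84\lambda\tag{9}$$
whenever $|\psi|\le1$ and $\psi$ depends on $f_*$ and at most one other horizon. Define
$$Q_j=\mathbb E\big[|y|\,\mathbf 1[|\bar y|\ge L^j]\big].$$
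We have $Q_{J+1}=0$, because $|\bar y|\le3N<L^{J+1}$. Set $u_J=d_J=\hat d_J=0$, so that (8) also holds for $j=J$.

For $0\le j\le J$, let $\hat u_j=\lfloor\hat u/L^j\rfloor$. Let $\psi_j$ be the sign of the unique integer in $[-L,L]$ that is congruent to $\hat d_j-\hat u_j$ modulo $2L+1$. Then (9) applies to $\psi_j$. There are three cases.

- *$|\bar y|<L^{j+1}$ and $\hat d_j=d_j$.* Here $|u_j-\hat u_j|\le L$, so $\psi_j=\mathrm{sign}(u_j-\hat u_j)$. If this sign is nonzero, it is the sign of $\bar y$ and hence of $y$. It is nonzero whenever $|\bar y|\ge L^j$. Therefore $y\psi_j\ge|y|\,\mathbf 1[|\bar y|\ge L^j]$.
- *$|\bar y|<L^{j+1}$ and $\hat d_j\ne d_j$.* Here $|y|\le L^{j+1}$, so $y\psi_j\ge|y|-2L^{j+1}$.
- *$|\bar y|\ge L^{j+1}$.* Here $y\psi_j\ge|y|-2|y|$.

Taking expectations and using (8) and (9),
$$Q_j\le2Q_{j+1}+2L^{j+1}\,\mathbb P(\hat d_j\ne d_j)+84\lambda\le2Q_{j+1}+3L^6\lambda.$$
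Iterating gives $Q_0\le3\cdot2^{J+1}L^6\lambda=6L^7\lambda$. Since $|y|\ge1/2$ when $\hat u\ne u$, (5) yields
$$\mathbb P(\hat u\ne u)\le2Q_0\le12/L^2<10^{-4}.$$

**Step 4: decoding.** Let $\hat\imath=N\hat b+\hat u$, replaced by $0$ if it is out of range. It depends only on the forecasts at the ramp and the sawtooth, and $\mathbb P(\hat\imath\ne i)\le0.01$. For each cell $l$, let
$$\xi_l=\mathbb E\Big[\Big(f_*-\frac38-\frac u{4N}\Big)\mathbf 1[\hat\imath=l]\Big].$$
These numbers can be computed from the forecasting rule without knowing $\sigma$. Applying (4) to a suitable $\pm1$-valued function of $\hat\imath$ gives
$$\sum_l\big|\eta\,\mathbb E[\sigma_i\mathbf 1[\hat\imath=l]]-\xi_l\big|\le\varepsilon.$$
We also have
$$\sum_l\big|\mathbb E[\sigma_i\mathbf 1[\hat\imath=l]]-\sigma_l/W\big|\le2\,\mathbb P(\hat\imath\ne i)\le0.02.$$
Hence $\sum_l|\xi_l/\eta-\sigma_l/W|\le0.07$. Every $l$ with $\mathrm{sign}(\xi_l)\ne\sigma_l$ contributes at least $1/W$ to this sum, so at most $0.07W$ signs are wrong.

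Lemma 1 now gives
$$n>\frac W{3200\eta^2}=\Omega\big(\lambda\sqrt D\,\varepsilon^{-3}\big).$$
By (5) and $J\le\sqrt{\log_2D}$, this is the claimed bound. Only the sawtooth and the $J$ digits fail to be non-increasing in $R$.

#### A.1.4 Average regret and continuity

**Average regret.** The base case covers $k=1$. Let $k\ge2$ and $K\ge\varepsilon^{-2}$, so that $D\ge1/\varepsilon$. Build the distributions above for the tolerance $\varepsilon'=\varepsilon\log(1/\varepsilon)$. The monotone horizons form $J+1$ families: the ramp, and the staircases of each scale $j$. Each family has at most $K/(4(J+1))$ members. Repeat the members of each family equally often, so that it occupies between $K/(4(J+1))$ and $K/(2(J+1))$ grid points. Fill unused points at the start of the grid with $\mu=1$.

Regret is nonnegative at monotone horizons and at least $-1$ at the other $J+1$. If the average regret is at most $\varepsilon^2$, the total over monotone horizons is at most $K\varepsilon^2+J+1\le(J+2)K\varepsilon^2$. The average within each family is then at most $4(J+1)(J+2)\varepsilon^2\le\varepsilon'^2/100$, for small $\varepsilon$.

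Steps 1–3 use only the sum of the staircase regrets at each scale. They remain valid with the best copy of each staircase, and the decoder does not need to know which copy that is. In Step 4, let the decoder use a uniformly random copy of the ramp. Its regret exceeds $\varepsilon'^2$ with probability at most $0.01$, so decoding succeeds with probability at least $0.74$. Replacing $\varepsilon$ by $\varepsilon'$ costs a power of $\log(1/\varepsilon)$, which is absorbed into $\exp(-c_2\sqrt{\log D})$.

**Continuity.** Build the distributions for tolerance $2\varepsilon$, which changes $D$ by a factor of at most four. Extend each $\mu_t$ by constants outside $[0,1)$, and average it over a sliding window of width $\zeta$. The result $\mu_t^\zeta$ is continuous and retains all the monotonicity properties above.

Uniformly over forecasts, this changes calibration error by at most $\max_t\|\mu_t^\zeta-\mu_t\|_2$ and regret by at most twice that. As $\zeta\to0$, these changes vanish, and so does the total variation distance between the laws of the sample. Both limits are uniform over the finitely many $\sigma$. For small $\zeta$, a procedure that succeeds at tolerance $\varepsilon$ on the continuous distributions therefore succeeds at tolerance $2\varepsilon$ on the step distributions, with probability at least $0.74$. In every case, decoding succeeds with probability above $0.7$, as Lemma 1 requires. ∎

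### A.2 Proof of Theorem 2

We show that a sample of size $O_M(\nu^{-1}\log(2K/\nu))=O_M(\varepsilon^{-3}\sqrt D\log(K/\varepsilon))$ gives
$$\mathrm{Cal}_{k,q}(f)=O(\varepsilon\log(1/\varepsilon)),\qquad\max_t\mathrm{Reg}_t(f)=O(\varepsilon^2).\tag{10}$$
Running the procedures with a small multiple of $\varepsilon/\log(1/\varepsilon)$ in place of $\varepsilon$ then proves the theorem. This substitution multiplies $\varepsilon^{-3}\sqrt D$ by $O(\log^4(1/\varepsilon))$.

The procedures use only the order of the scores, so by A2 we may take $R$ uniform on $(0,1]$. Write $|I|$ for the length of $I$ and $\mu_t(I)$ for the mean of $\mu_t$ on $I$. Let $e(I)=\sqrt{\nu/(|I|\vee\nu)}$, so that $|I|\,e(I)^2\le\nu$.

**Lemma 2.** *Suppose $n\ge c\,\nu^{-1}\log(2K/\nu)$, where $c$ is large enough in terms of $M$. With probability at least $3/4$, for all intervals $I$ of positive length and all $t\in\mathcal T$,*
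$$\big|P_n(I)-|I|\big|\le\tfrac18\sqrt{\nu(|I|\vee\nu)},\qquad|\hat\mu_t(I)-\mu_t(I)|\le e(I).$$

*Proof.* Assume $M\ge1$, and let $V$ be either $1$ or some $V_t+M$, so that $0\le V\le2M$. Fix a small $\kappa>0$. Bernstein's inequality and a union bound give, with probability at least $3/4$,
$$|(P_n-\mathbb E)V\mathbf 1_I|\le\kappa\sqrt{\nu(|I|\vee\nu)}$$
for all these $V$ and all intervals with endpoints on a grid of mesh $\kappa\nu$. Any interval lies between two grid intervals whose lengths differ by at most $2\kappa\nu$. Since $V\ge0$, the bound extends to all intervals with $\kappa$ replaced by $6M\kappa$.

For $\kappa$ small enough, this proves the first claim. It also gives the same bound for the absolute value of
$$P_n[(V_t-\mu_t(I))\mathbf 1_I]=(P_n-\mathbb E)(V_t+M)\mathbf 1_I-(M+\mu_t(I))(P_n-\mathbb E)\mathbf 1_I.$$
If $|I|\ge\nu$, then $P_n(I)\ge7|I|/8$, so the sample means on $I$ err by at most $e(I)$. Running minima and clipping do not increase the largest error over $t$, because $\mu_t(I)$ lies in $[0,1]$ and is non-increasing in $t$. If $|I|<\nu$, then $e(I)=1$ and the claim is trivial. ∎

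We work on this event from now on. In particular, $e(I)\le\hat e(I)\le2e(I)$.

#### A.2.1 Monotone cut points

Here $B=m=\lceil1/\varepsilon\rceil$, $\delta\le\varepsilon$ and $\nu\le\varepsilon^3$.

**Existence.** Let $\rho^*(t,p)$ be the largest maximizer of $\rho\mapsto\int_0^\rho(\mu_t-p)$. Then $\mu_t(I)\ge p$ on intervals ending at $\rho^*$, and $\mu_t(I)\le p$ on intervals starting there. Hence $\rho^*$ satisfies (2). Decreasing $t$ or $p$ increases the integrand, which cannot move the largest maximizer to the left. So $\rho^*$ is non-increasing in both arguments.

Conversely, any solution of (2) satisfies
$$\mu_t(I)\ge p-3e(I)\ \text{ for }I=(x,\rho],\qquad\mu_t(I)\le p+3e(I)\ \text{ for }I=(\rho,y].\tag{11}$$

**Calibration.** The level set $I=\{f_t=p\}$ is $(\rho(t,p+\delta),\rho(t,p)]$, with the conventions $\rho(t,0)=1$ and $\rho(t,1+\delta)=0$. By (11) and $0\le\mu_t\le1$, we have $|\mu_t(I)-p|\le\delta+3e(I)$. Summing over the $m+1$ levels gives
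$$\mathrm{Cal}_{1,2}(f)^2\le2\delta^2+18\nu(m+1)=O(\varepsilon^2).$$

**Regret.** Define $\mathcal L_s(U)=2\int_U(s-\mu_t)$. For any $h$ with values in $[0,1]$,
$$\|h-\mu_t\|_2^2-\|\mu_t\|_2^2=\int_0^1\mathcal L_s(\{h\ge s\})\,ds.\tag{12}$$
Let $h$ be the best non-increasing function, and let $\ell=\|f_t-h\|_1$. Since $h$ is the projection of $\mu_t$ onto a convex set containing $f_t$, we have $\ell^2\le\mathrm{Reg}_t(f)$.

The sets $\{f_t\ge s\}$ and $\{h\ge s\}$ differ by an interval $I_s$ adjacent to $\rho(t,\delta\lceil s/\delta\rceil)$, and $\int_0^1|I_s|\,ds=\ell$. By (11), (12) and Jensen's inequality,
$$\ell^2\le\mathrm{Reg}_t(f)\le2\int_0^1\big(\delta|I_s|+3\sqrt{\nu|I_s|}\big)\,ds\le2\delta\ell+6\sqrt{\nu\ell}.$$
It follows that $\ell=O(\varepsilon)$, and then that $\mathrm{Reg}_t(f)=O(\varepsilon^2)$.

#### A.2.2 The shared partition

Every bin has length at most $w=2/B$. Fix $t$ and a partition $\Pi$ into intervals that refines the bins. Let $\Pi\mu_t$ be the piecewise mean of $\mu_t$, and put
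$$\Delta=\mathrm{Reg}_t(\Pi\mu_t),\qquad v_x=\Big|\int_0^x(\mu_t-\Pi\mu_t)\Big|.$$
Refining $\Pi$ never increases $\Delta$. For any non-increasing $h$ with values in $[0,1]$,
$$\|\mu_t-h\|_2^2\ge\|\mu_t-\Pi\mu_t\|_2^2-2\langle\mu_t-\Pi\mu_t,h\rangle.$$
Such an $h$ is an average of indicators of initial intervals. Therefore
$$\Delta\le2\sup_xv_x\le2w.$$
If $D=\varepsilon^{-2}$, this already gives $\Delta\le4\varepsilon^2$.

Otherwise $D=K$. Consider a cut of a piece $I$ at $x$, with left part $I'$. Then $v_x=|I'|\,|\mu_t(I')-\mu_t(I)|$, and the cut lowers $\Delta$ by at least $v_x^2/w$. By Lemma 2, the empirical criterion differs from $v_x$ by at most $3\sqrt{\nu w}\le5\varepsilon^2$.

While $\Delta\ge40\varepsilon^2$, the chosen cut therefore has $v_x\ge\Delta/2-10\varepsilon^2\ge\Delta/4$. It either makes $\Delta$ nonpositive or increases $1/\Delta$ by at least $1/(16w)$. After $m$ cuts,
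$$\Delta\le\max\{40\varepsilon^2,\,16w/m\}=40\varepsilon^2.$$
The final partition has at most $B+Km\le3B$ pieces.

In both cases, $\|f_t-\Pi\mu_t\|_2^2\le3B\nu=3\varepsilon^2$, so $\mathrm{Reg}_t(f)\le43\varepsilon^2$. The entire curve $f$ is constant on each piece. Jensen's inequality then gives $\mathrm{Cal}_{K,2}(f)\le\sqrt3\,\varepsilon$.

#### A.2.3 Temporary refinement

Here $D=k\varepsilon^{-q}\ge1/\varepsilon$, so
$$m\le2\varepsilon^{-1/2},\qquad B\ge\varepsilon^{-3/2},\qquad\frac1{Bm}\le\varepsilon^2,\qquad\frac mB\le\frac2D.\tag{13}$$
Let $\phi_t^\circ$ and $z_t^\circ$ be the true means of $\mu_t$ on cells and bins. By Lemma 2, these differ from $\phi_t$ and $z_t$ by $O(\varepsilon^{3/4})$. Each cell has length $(1+O(\varepsilon^{3/4}))/(Bm)$. These errors are $o(\delta)$, since $\delta\ge\varepsilon^{1/2}/2$.

**Step 1: the windows.** Fix a layer $(p,p+\delta]$ and a bin $b$. As $t$ increases, $\theta_t^-$ is non-decreasing, while $\theta_t^+$ and $z_t$ are non-increasing. The first set defining $\mathcal W(b,\tau)$ is thus a final segment of the grid, and the second is an initial segment. Consequently, the window is a nonempty interval that contains every $t$ with $\theta_t\ge\tau$, and
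$$z_t\ge p+\delta\ \text{ before the window},\qquad z_t\le p\ \text{ after it}.\tag{14}$$

We next show that
$$\theta_t(b)\ge\tau-2\delta\qquad\text{for all }t\in\mathcal W(b,\tau).\tag{15}$$
The quantity $\theta_t^+-\theta_t^-$ is the average of $\phi_t-p$ over the cells of $b$. For small $\varepsilon$, it differs from $z_t-p$ by at most $\delta$. Choose $t'$ with $\theta_{t'}\ge\tau$.

- If $t\le t'$, then $\theta_t^+\ge\tau$. Either $\theta_t^-\ge\tau$, or $z_t<p+\delta$ and so $\theta_t^-\ge\tau-2\delta$.
- If $t\ge t'$, then $\theta_t^-\ge\tau$. Either $\theta_t^+\ge\tau$, or $z_t>p$ and so $\theta_t^+\ge\tau-\delta$.

This proves (15).

An inclusion-minimal cover by intervals contains each point at most twice. For fixed $p$ and $\tau$, each time therefore lies in at most eight selected windows. A time that lies in an unselected window is covered in each of the four rounds, so it lies in selected windows of at least four different bins. Summing over layers and over $\tau$, at most $8m\log_2m$ bins are active at any time.

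**Step 2: monotonicity in time.** The windows of one bin in one layer are nested. The times at which the bin is active thus form a single window or the empty set.

Fix $r$ in the bin and $s$ in the layer. In the first case, (14) shows that $\mathbf 1[r\in U_t(s)]$ is one before the window and zero after it. Inside the window it equals $\mathbf 1[\phi_t(r)\ge s]$. In the second case, it always equals $\mathbf 1[z_t(r)\ge s]$. In both cases it is non-increasing in $t$, and by (3) so is $f_t(r)$.

**Step 3: calibration.** Let $|A|\le k$, and let $\Omega$ be the union of the bins that are active in some layer at some $t\in A$. By Step 1 and (13),
$$|\Omega|\le\frac{16km\log_2m}B\le32\,\varepsilon^q\log_2m.$$
Outside $\Omega$, we have $f_A=z_A$. Hence $f_A$ is measurable with respect to the $\sigma$-field generated by the bins and the Borel subsets of $\Omega$. Conditioning on that $\sigma$-field and applying Jensen's inequality gives, for $t\in A$,
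$$\|\mathbb E[Z_t\mid f_A]-f_t\|_q\le\|z_t-z_t^\circ\|_2+|\Omega|^{1/q}\le\sqrt{B\nu}+|\Omega|^{1/q}=O(\varepsilon\log(1/\varepsilon)).$$

**Step 4: regret.** Fix $t$. Among subsets of $[0,1]$ of a given length, the initial interval minimizes the integral of $s$. By (3),
$$\|f_t-\mu_t\|_2^2-\|\mu_t\|_2^2\le\int_0^1\mathcal L_s(U_t(s))\,ds.\tag{16}$$

Define $U_t^\circ(s)$ in the same way as $U_t(s)$, with the same active bins, but using $\phi_t^\circ$ and $z_t^\circ$. Consider a bin or cell $I$ on which $U_t(s)$ is decided by $\hat\mu_t(I)$. The two sets differ on $I$ only if $s$ lies between $\hat\mu_t(I)$ and $\mu_t(I)$, and the extra loss is then $2|I|\,|s-\mu_t(I)|$. Its integral over $s$ is at most $|I|\,e(I)^2\le\nu$. There are $B$ bins and at most $8m^2\log_2m$ cells in active bins. By (13), for small $\varepsilon$,
$$\int_0^1\big[\mathcal L_s(U_t(s))-\mathcal L_s(U_t^\circ(s))\big]\,ds\le\nu\,(B+8m^2\log_2m)\le2\varepsilon^2.\tag{17}$$

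Now fix $s$ in a layer $(p,p+\delta]$. The set $\{z_t^\circ\ge s\}$ minimizes $\mathcal L_s$ over unions of bins; call the minimum $\mathcal L_s^*$. Within a bin $b$, the set $\{\phi_t^\circ\ge s\}$ is the best union of cells. Using it lowers the loss by
$$\Gamma(b)=2\min\Big\{\int_b(s-\phi_t^\circ)_+,\ \int_b(\phi_t^\circ-s)_+\Big\}\ge0.$$
Therefore
$$\mathcal L_s(U_t^\circ(s))=\mathcal L_s^*-\sum_{b\text{ active}}\Gamma(b).\tag{18}$$

Next consider any interval $(0,\rho]$. Moving $\rho$ to a cell boundary changes its loss by at most $4\varepsilon^2$, and the resulting interval splits at most one bin. Thus
$$\mathcal L_s((0,\rho])\ge\mathcal L_s^*-\max_b\Gamma(b)-4\varepsilon^2.\tag{19}$$

It remains to compare the sum in (18) with the maximum in (19). Since $|s-p|\le\delta$ and the estimation errors are $o(\delta)$, for small $\varepsilon$ we have
$$|B\Gamma(b)/2-\theta_t(b)|\le2\delta\qquad\text{for every bin }b.$$
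Let $b^*$ maximize $\Gamma$. There are three cases.

- If $b^*$ is active, the sum is at least $\Gamma(b^*)$.
- If $\theta_t(b^*)<16\delta$, then $\Gamma(b^*)\le36\delta/B\le36\varepsilon^2$.
- Otherwise, choose a dyadic $\tau\ge8\delta$ with $\tau\le\theta_t(b^*)<2\tau$. Then $t$ lies in the unselected window $\mathcal W(b^*,\tau)$. By Step 1, four active bins each satisfy $B\Gamma(b)/2\ge\tau-4\delta\ge\tau/2$. Their total gain is at least $4\tau/B\ge\Gamma(b^*)-4\varepsilon^2$.

In every case, the sum is at least $\Gamma(b^*)-36\varepsilon^2$. By (18) and (19),
$$\mathcal L_s(U_t^\circ(s))\le\mathcal L_s((0,\rho])+40\varepsilon^2\qquad\text{for all }\rho.$$
The sets $\{h\ge s\}$ of a non-increasing $h$ are initial intervals. Integrating over $s$ and using (12), (16) and (17) gives $\mathrm{Reg}_t(f)\le42\varepsilon^2$. This establishes (10) in the last case. ∎

### A.3 Proof of Proposition 3

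Let $X=R$ be uniform on $[0,1]$. Set $(\mu_{t_1},\mu_{t_2})=(1,0)$ for $R\le1/2$ and $(\mu_{t_1},\mu_{t_2})=(1/2,1/2)$ for $R>1/2$. At later horizons, let $\mu_t=\mu_{t_2}$. Suppose that $f$ is $\varepsilon$-good and non-increasing in $R$.

Let $\psi_0=1$ if $R>1/2$ and $\psi_0=-1$ otherwise. Let $\psi=1$ if $f_{t_1}<3/4$ and $\psi=-1$ otherwise. Since $\mu_{t_1}$ is non-increasing, the regret bound and Markov's inequality give $\mathbb P(\psi\ne\psi_0)\le16\varepsilon^2$. Monotonicity of $f_{t_2}$ gives $\mathbb E[f_{t_2}\psi_0]\le0$. By (4),
$$\tfrac14\le\mathbb E[(\mu_{t_2}-f_{t_2})\psi_0]\le\mathbb E[(\mu_{t_2}-f_{t_2})\psi]+32\varepsilon^2\le\varepsilon+32\varepsilon^2,$$
which is false for $\varepsilon\le1/16$. ∎
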